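# The Worst-Case Error of Hard Margin Support Vector Machines for a Given Kernel Spectrum, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a kernel bounded by $R^2$, let $d(t)$ be the largest number of eigenvalues above $t^2$ that its integral operator has under any probability measure, and put
$$D(\gamma)=\min_{\beta\ge2}\Big[d(\gamma/\beta)+d(\gamma\beta)+d(\gamma\beta^2)+d(\gamma\beta^4)+d(\gamma\beta^8)+\cdots\Big].$$
We prove that on $m$ examples from a distribution separable with margin $\gamma$, the hard margin support vector machine has error $O((D(\gamma)+\log(2/\delta))/m)$ with probability $1-\delta$. This is the right order for every spectrum with $d(\gamma)\ge8$: some kernel with the same function $d+1$, up to a constant factor, has worst-case expected error of order $D(\gamma)/m$ for all $m\ge2d(\gamma)\log(R/\gamma)$. It follows that for every bounded kernel and $m\ge d(\gamma)\ge8$, the machine is minimax optimal up to a factor $O(\log\log(R/\gamma))$, and that this factor is attained. The upper bound has a version that is evaluated on the support vectors alone. That version assumes only i.i.d. data and also covers soft margins, regression and regularization networks.

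*Index terms:* support vector machines, kernel eigenvalues, margin bounds, minimax rates, statistical learning theory.

## 1 Introduction

In this paper we determine how far the spectrum of a kernel controls the error of the support vector (SV) machine built on it. Williamson, Smola and Schölkopf [20] approached this question by bounding the covering numbers of SV classes in terms of eigenvalues. Their route passes through uniform convergence and costs logarithmic factors in the sample size. It uses uniformly bounded eigenfunctions, needs a further argument if the margin or the spectrum is read off the data, and gives no lower bound on the error. We analyse the solution of the optimization problem itself, which avoids each of these limitations.

**Counting eigenvalues.** Let $d$ and $D$ be as in the abstract. Known tools show that the best worst-case error achievable by any algorithm at margin $\gamma$ has order $d(\gamma)/m$, provided $m\ge d(\gamma)\ge8$ (Proposition 3). The algorithm used in that argument is not the SV machine. The known optimal-order bounds for the SV machine involve the dimension of the feature space [4] or the ratio $R^2/\gamma^2$ [9]. For a Gaussian kernel on a cube the dimension is infinite, while $d(\gamma)$ is only polylogarithmic in $R/\gamma$.

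**Results.** We show that $D(\gamma)$ is the relevant quantity for the hard margin machine.

1. For every bounded kernel, its worst-case expected error at margin $\gamma$ is $O((D(\gamma)+1)/m)$, with an exponential tail (Corollary 9).
2. If $d(\gamma)\ge8$ and $m\ge2d(\gamma)\log(R/\gamma)$, this order is attained by a kernel with the same function $d+1$ up to a constant factor (Theorem 11).
3. Hence, for $m\ge d(\gamma)\ge8$, the machine loses at most a factor $O(\log\log(R/\gamma))$ against the best algorithm. For some kernels it loses this much (Corollary 12). It loses only a constant factor if $d$ is comparable to a function whose logarithm is concave in $\log t$ (Proposition 13).

The upper bounds come from one data dependent inequality, Theorem 8, in which $D$ is computed from the Gram matrix of the support vectors. This supplies an empirical bound of the kind proposed in [20, Section 5.3]. Our constants are absolute but large.

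### 1.1 Outline of the paper

Section 2 fixes notation. Section 3 relates eigenvalue counts to margins and reviews earlier work. Section 4 contains the main technical result, on random subsets of the support vectors, and Section 5 turns it into generalization bounds. Section 6 proves that the hard margin bound is tight, using a construction verified in the appendix. Section 7 treats regular decay rates, and Section 8 concludes.

## 2 Definitions and Notation

We write $\log$ for the logarithm to base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c_0,c_1,\dots$ are absolute constants. A *$\theta$-random subset* contains each element independently with probability $\theta$. All learning rules are assumed measurable.

Let $Z$ be a bounded subset of a real Hilbert space, with radius $R=\sup_{z\in Z}\|z\|$. For a finitely supported probability measure $\mu$ on $Z$ put $T_\mu=\sum_z\mu(z)\,z\otimes z$. Define
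$$d_Z(t)=\max_\mu\#\{i:\lambda_i(T_\mu)>t^2\},\qquad D_Z(\gamma)=\min_{\beta\ge2}\Big[d_Z(\gamma/\beta)+\sum_{l\ge0}d_Z\big(\gamma\beta^{2^l}\big)\Big].\tag{1}$$
Both functions are nonincreasing in their argument and nondecreasing in $Z$. We have $d_Z(t)=0$ exactly when $t\ge R$.

For a kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ on $\mathcal X$, the symbols $d_k$, $D_k$ and $R_k$ refer to $Z=\Phi(\mathcal X)$. The nonzero eigenvalues of $T_\mu$ are then those of the integral operator of $k$ on $L_2(\mu)$. We drop subscripts when no confusion can arise.

An *example* is a pair $(x,Y)$, where $Y\subseteq\mathbb R$ is a nonempty closed interval of acceptable outputs. In classification $Y=[1,\infty)$ or $(-\infty,-1]$, and in regression $Y=[y-\varepsilon,y+\varepsilon]$. The *error at tolerance* $\eta>0$ is
$$\operatorname{er}_\eta(f)=P\{\operatorname{dist}(f(x),Y)\ge\eta\}.$$
In classification $\operatorname{er}_1(f)=P\{yf(x)\le0\}$.

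Fix $C\in(0,\infty]$ and $\lambda\ge0$. Given $m$ examples, let $z_j=(\Phi(x_j),\sqrt\lambda\,\mathbf e_j)$ with orthonormal $\mathbf e_j$. Let $\Lambda_j=C\operatorname{dist}(\cdot,Y_j)$, where $\infty\cdot0=0$. The *kernel machine* minimizes
$$\tfrac12\|w\|^2+\sum_j\Lambda_j(\langle w,z_j\rangle+b),$$
either with $b=0$ or with a free offset $b$. A solution is characterized by coefficients $\alpha_j$ with
$$w=\sum_j\alpha_jz_j,\qquad-\alpha_j\in\partial\Lambda_j(\langle w,z_j\rangle+b),\qquad\sum_j\alpha_j=0\ \text{ if $b$ is free}.\tag{2}$$
The output is $f=\sum_j\alpha_jk(x_j,\cdot)+b$. If $(\alpha,b)$ is not unique, any rule may select it.

For $\lambda=0$ this is the SV machine, with hard margin if $C=\infty$ and soft margin otherwise. For $C=\infty$, $\lambda>0$ and $Y_j=\{y_j\}$ it is the regularization network with squared loss.

Let $\mathcal P_\gamma(k)$ be the set of classification distributions for which some $w$ with $\|w\|\le1/\gamma$ satisfies $y\langle w,\Phi(x)\rangle\ge1$ almost surely. Let $\mathcal E_m(k,\gamma)$ be the supremum over $\mathcal P_\gamma(k)$ of the expected error of the hard margin SV machine. Our statements about it hold both with and without offset. Let $\mathcal E^*_m(k,\gamma)$ be the infimum of the same quantity over all learning rules.

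## 3 Eigenvalue Counts and Margins

We use the following case of the restricted invertibility theorem.

**Theorem 1 (Spielman and Srivastava [17])** *If $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\sum_jv_j\otimes v_j=I$, then some $\lfloor d/4\rfloor$ of them have a Gram matrix with all eigenvalues at least $d/(4N)$.*

**Lemma 2** *Let $Z$ be bounded and let $s,t>0$.*

1. *For every finite dimensional subspace $E$, we have $d(t)\le\dim E+t^{-2}\sup_{z\in Z}\operatorname{dist}(z,E)^2$.*
2. *If $n=\lfloor d(t)/4\rfloor\ge1$, some $n$ points of $Z$ have a Gram matrix with all eigenvalues above $nt^2$.*
3. *If $t\le s$, then $d(t)\,t^2/s^2\le8(d(s)+1)$.*

**Proof** 1. Suppose $T_\mu$ has $d$ eigenvalues above $t^2$. The span of their eigenvectors meets $E^\perp$ in dimension at least $d-\dim E$. The compression of $T_\mu$ to $E^\perp$ has trace at most $\sup_z\operatorname{dist}(z,E)^2$, which gives the claim.

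2. Let $d=d(t)$. After perturbing a maximizing measure to rational weights, we may take it to be uniform on a list $z_1,\dots,z_N$. Let $\Pi$ project onto the top $d$ eigenvectors. Apply Theorem 1 to $v_j=N^{-1/2}T_\mu^{-1/2}\Pi z_j$. For $c\ne0$ supported on the selected indices,
$$\Big\|\sum c_jz_j\Big\|^2\ge N\Big\|T_\mu^{1/2}\sum c_jv_j\Big\|^2>t^2\,\frac d4\,\|c\|_2^2.$$

3. Take the uniform measure on $\lfloor nt^2/s^2\rfloor$ of the points from part 2. It shows that $d(s)+1\ge nt^2/s^2$, and this is trivial if the number of points is zero. Now use $n\ge d(t)/4-1$. ∎

Taking $\beta$ large, or $\beta=2$, in (1) gives
$$d(\gamma)\le D(\gamma)\le\min\{\dim\operatorname{span}Z,\ 5R^2/\gamma^2\}.\tag{3}$$
If $d(\gamma)\ge8$, then $R/\gamma\ge\sqrt8$. In that case $\beta=2$ and part 3 of the lemma give
$$D(\gamma)\lesssim d(\gamma)\log\log(R/\gamma).\tag{4}$$

The next statement is our benchmark. It is assembled from known arguments; for the link between shattering and spectra see [12, 15].

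**Proposition 3 (Minimax error)** *For a bounded kernel, $\mathcal E_m^*(k,\gamma)\lesssim(d_k(\gamma)+1)/m$. If $m\ge d_k(\gamma)\ge8$, then $\mathcal E_m^*(k,\gamma)\asymp d_k(\gamma)/m$.*

**Proof** Suppose that $n$ points with Gram matrix $G$ can be given every labelling $y\in\{\pm1\}^n$ with margin $\gamma$. Then $\sqrt{c^\top Gc}\ge\gamma\|c\|_1$ for all $c$. Taking $c=G^{-1}y$ gives $y^\top G^{-1}y\le\gamma^{-2}$, and averaging over $y$ gives $\operatorname{tr}G^{-1}\le\gamma^{-2}$. So at least half of the eigenvalues of $G/n$ are at least $\gamma^2/2$. Hence $n\le2d(\gamma/2)\le64(d(\gamma)+1)$.

The one-inclusion predictor has expected error at most $n/(m+1)$ on any class, total or partial, that shatters at most $n$ points [10, 1]. This proves the upper bound.

Conversely, take the $n=\lfloor d(\gamma)/4\rfloor\ge2$ points of Lemma 2. They satisfy $y^\top G^{-1}y\le\gamma^{-2}$ for every $y$, so every labelling has margin $\gamma$. Label them at random. Give mass $1/(2m)$ to $n-1$ of them and the remaining mass to the last. Each of the $n-1$ points is unseen with probability at least $1/2$, so every rule has average error at least $(n-1)/(8m)$. ∎

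We end this section with some remarks on earlier work.

The covering number bounds of [20] were refined in [8] and given an empirical form in [16]. Bounds that hold uniformly over all large margin classifiers must in general contain a logarithm of the sample size [7]. Eigenvalues under a fixed marginal also enter the localized excess risk bounds of [11, 2].

Bounds specific to the SV solution begin with the leave-one-out estimates of Vapnik and Chervonenkis [19]. High probability bounds without logarithms are known in terms of the dimension [4] and the number of support vectors [5]. Hanneke and Kontorovich [9] recently proved one in terms of $R^2/\gamma^2$, for the hard margin machine without offset. By (3), Theorem 8 contains these three hard margin bounds up to constants.

We take from [9] the reduction of error moments to a count of deletion sets. They count by an entropy induction, whereas we use a random subset, as in the set-pair inequalities of Bollobás and Tuza [3, 18]. Lemma 4 is a weak type relative of the recent linear-size $\ell_1$ and $\ell_p$ sparsification theorems [14, 6], which we do not use. Its exhaustion step follows the usual proof of Nikishin's theorem [13], and the dyadic summation in Lemma 5 is Marcinkiewicz's argument.

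## 4 Random Subsets of Support Vectors

Throughout this section $(z_j)_{j\in I}$ is a finite family in a Hilbert space, and $d$ and $D$ refer to it. We are given weights $a_j>0$ with $\sum_ja_j=1$, and we write $a(B)=\sum_{j\in B}a_j$. For a pair $u=(v,b)$ of a vector and a scalar put $u_j=\langle v,z_j\rangle+b$, and
$$Q(u)=\|v\|^2+\sum_{j\in I}a_j|u_j|,\qquad N_W(u)=\sum_{j\in W:\,|u_j|\ge1}a_j|u_j|.$$
Call $W\subseteq I$ *light* if $N_W(u)\le Q(u)/4$ for every $u$. Subsets of light sets are light. We shall bound from below the probability that a random set is light.

### 4.1 A Weak Type Inequality

Let $g(x)=\min(x^2,|x|^{1/2})$, and let $G(y)=\sum_jg(y_j)$ for a finite real vector $y$. We need three properties.

First, $\sqrt g$ is subadditive, and hence so is $\sqrt G$ by Minkowski's inequality. Second, $G(sy)\le\sqrt s\,G(y)$ for $0\le s\le1$. Third, $x\mapsto g(\sqrt x)$ is concave and vanishes at $0$. Jensen's inequality therefore gives, for independent random signs,
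$$\mathbf E\,G\Big(\sum_i\pm y^i\Big)\le\sum_iG(y^i).\tag{5}$$

Fix $\epsilon_0=1/2000$ and $\theta=\epsilon_0/256$.

**Lemma 4** *Let $B$ be a finite set, let $q\ge1$, and let $E\subseteq\mathbb R^B$ be a subspace of dimension at most $q$. Let $W$ be a $\theta$-random subset of $B$. There is a set $J\subseteq W$, depending on $W$, such that $\mathbf E|J|\le c_0q$ and*
$$\#\{j\in W\setminus J:|y_j|\ge1\}\le\epsilon_0G(y)\quad\text{for all }y\in E.\tag{6}$$

**Proof** Put
$$\Delta=\sup_{y\in E}\big[\#\{j\in W:|y_j|\ge1\}-\epsilon_0G(y)/4\big].$$
We first show that $\mathbf E\Delta\lesssim q$.

Let $U(r)=\{y\in E:\sqrt{G(y)}\le r\}$ and $\tau=\sqrt{\epsilon_0}/8$. We have $U(\tau r/2)\supseteq(\tau/4)^4U(2r)$. Comparing volumes, $U(r)$ has a $\tau r$-net in the metric $\sqrt G$ with at most $(4/\tau)^{4q}$ points.

For $i\ge0$ let $M_i=2^iKq$, with an absolute constant $K$ chosen below, and take such a net $\mathcal N_i$ in $U(\sqrt{M_i})$. For $y'\in\mathcal N_i$ let $X(y')=\#\{j\in W:|y'_j|\ge1/2\}$. This is a binomial variable with mean at most $4\theta M_i$, so $\mathbf Ee^{X(y')}\le e^{8\theta M_i}$. Define
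$$\Delta_i=\max_{y'\in\mathcal N_i}X(y')-\epsilon_0M_i/16.$$
Then $\mathbf Ee^{\Delta_i}\le(4/\tau)^{4q}e^{-\epsilon_0M_i/32}$. Choose $K$ so large that these bounds sum to at most 1 for every $q\ge1$.

Given $y\in E$, let $i$ be least with $G(y)\le M_i$, and let $y'\in\mathcal N_i$ be nearest to $y$. At most $4\tau^2M_i=\epsilon_0M_i/16$ coordinates satisfy $|y_j-y_j'|\ge1/2$. Therefore
$$\#\{j\in W:|y_j|\ge1\}\le\Delta_i+\epsilon_0M_i/8\le\Delta_i+M_0+\epsilon_0G(y)/4.$$
Hence $\Delta\le M_0+\sum_ie^{\Delta_i}$ and $\mathbf E\Delta\le Kq+1$.

Now fix $W$ and start with $J=\emptyset$. As long as some $y^i\in E$ violates (6), add to $J$ the nonempty set $\{j\in W\setminus J:|y_j^i|\ge1\}$. When this process stops, (6) holds and $\epsilon_0\sum_iG(y^i)\le|J|$.

Let $y=\sum_i\pm y^i$ with random signs. If $j$ was added at step $i$, then $|y_j|\ge1$ for at least one value of the $i$th sign, whatever the other signs are. Averaging over the signs and using (5) gives $|J|/2\le\Delta+|J|/4$. Thus $|J|\le4\Delta$. ∎

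### 4.2 Combining the Scales

**Lemma 5 (One block)** *Let $s,t>0$, and let $B\subseteq I$ satisfy $a_j\ge s$ for all $j\in B$. Let $W$ be a $\theta$-random subset of $B$. There is $J\subseteq W$ with $\mathbf E|J|\le c_0(d(t)+1)$ such that for all $u=(v,b)$,*
$$N_{W\setminus J}(u)\le\frac1{16}\sum_{j\in B}a_j|u_j|+\frac{48t^2}{s}\Big(\sum_{j\in B}a_j^2\Big)\|v\|^2.$$

**Proof** Let $\mu$ give $z_j$, for $j\in B$, a mass proportional to $a_j^2$. Let $F$ be the span of the eigenvectors of $T_\mu$ with eigenvalues above $t^2$. Write $v=v'+v''$ with $v'\in F$ and $v''\perp F$.

Put $y_j=a_ju_j/s$ for $j\in B$, and split $y=y'+y''$ with $y_j''=a_j\langle v'',z_j\rangle/s$. As $u$ varies, $y'$ ranges over a fixed subspace $E$ of dimension at most $d(t)+1$. Moreover
$$\|y''\|_2^2\le t^2s^{-2}\Big(\sum_Ba_j^2\Big)\|v\|^2.$$
Take $J$ from Lemma 4 applied to $E$. For $i\ge0$,
$$\begin{aligned}\#\{j\in W\setminus J:|y_j|\ge2^i\}&\le\epsilon_0G(2^{1-i}y')+4^{1-i}\|y''\|_2^2\\&\le8\epsilon_0G(2^{-i}y)+12\cdot4^{-i}\|y''\|_2^2.\end{aligned}$$
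The second line uses the subadditivity of $\sqrt G$ and $G\le\|\cdot\|_2^2$.

Splitting the sum at $2^i=|x|$ shows that $\sum_{i\ge0}2^ig(2^{-i}x)\le6|x|$. Multiply the last display by $2^{i+1}$ and sum over $i$ to get
$$\sum_{j\in W\setminus J:\,|y_j|\ge1}|y_j|\le96\epsilon_0\|y\|_1+48\|y''\|_2^2.$$
Since $|u_j|\ge1$ implies $|y_j|\ge1$, multiplying by $s$ completes the proof. ∎

We apply this lemma in two rounds. The first uses narrow ranges of weights and leaves few exceptional points in each range. The exceptional points of small weight then have small total weight. This allows the second round to use ranges that widen doubly exponentially, which is the source of the exponents $2^l$ in (1).

**Proposition 6 (Light sets)** *Let $p=\theta^2/2$. A $p$-random subset of $I$ is light with probability at least $e^{-c_2(D(1)+1)}$.*

**Proof** We may assume $c_0\ge1$. Put $c_1=8c_0$. Let $\beta$ be the larger of $256c_1$ and a minimizer in the definition of $D(1)$. Set
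$$q=d(1/\beta)+1,\qquad t_l=\beta^{(3/2)^l}.$$
By Lemma 2(3) and the inequality $(3/2)^l\ge2^{\lfloor l/2\rfloor}$,
$$q+\sum_{l\ge0}d(t_l)\lesssim D(1)+1.\tag{7}$$
Let $W_1,W_2,W_3$ be independent random subsets of $I$ with parameters $\theta,\theta,1/2$.

*First round.* For $i\ge0$ let $I_i=\{j:\beta^{-i-1}<qa_j\le\beta^{-i}\}$. Apply Lemma 5 to $W_1\cap I_i$ with $s=\beta^{-i-1}/q$ and $t=1/\beta$. This gives sets $J_i$ with $\mathbf E|J_i|\le c_0q$. The coefficient of $\|v\|^2$ is at most $48a(I_i)/\beta$.

Let $J$ consist of all the $J_i$ together with the fewer than $q$ indices with $qa_j>1$. Summing over $i$ gives
$$N_{W_1\setminus J}\le Q/16.\tag{8}$$

By Markov's inequality, with probability at least $3/4$ we have $|J_i|\le c_12^iq$ for all $i$. Fix such a $W_1$. Then $a(J_i)\le c_1(2/\beta)^i$. For real $r\ge16$, the indices of $J$ with $qa_j\le\beta^{-r}$ lie in sets $J_i$ with $i>r-1$. Their total weight is thus at most $2c_1(2/\beta)^{r-1}\le\beta^{-3r/4}$. Equivalently,
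$$a(\{j\in J:qa_j\le t^{-16}\})\le t^{-12}\qquad(t\ge\beta).\tag{9}$$
The set $K_{-1}=\{j\in J:qa_j>\beta^{-16}\}$ has size $\lesssim q$.

*Second round.* Let $L$ be least with $d(t_L)=0$. For $0\le l<L$ let
$$B_l=\{j\in J:t_l^{-24}<qa_j\le t_l^{-16}\}.$$
These ranges are consecutive, since $t_l^{-24}=t_{l+1}^{-16}$. Apply Lemma 5 to $W_2\cap B_l$ with $s=t_l^{-24}/q$ and $t=t_l$. This gives sets $K_l$ with $\mathbf E|K_l|\le2c_0d(t_l)$. By (9), the coefficient of $\|v\|^2$ is at most $48t_l^2\,t_l^8\,t_l^{-12}=48t_l^{-2}$. These coefficients sum to less than $1/16$, so
$$\sum_{0\le l<L}N_{(W_2\cap B_l)\setminus K_l}\le Q/16.\tag{10}$$

*The remainder.* The rest of $J$ is $B_\infty=\{j\in J:qa_j\le t_L^{-16}\}$, and $a(B_\infty)\le t_L^{-12}$. Since $d(t_L)=0$, every $z_j$ has norm at most $t_L$.

If $|b|\le2t_L\|v\|$, then $N_{B_\infty}(u)\le\sum_{B_\infty}a_ju_j^2\le9t_L^{-10}\|v\|^2$. Otherwise $|b|/2\le|u_j|\le3|b|/2$ for all $j\in I$, and so $N_{B_\infty}(u)\le3t_L^{-12}\sum_Ia_j|u_j|$. In both cases
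$$N_{B_\infty}\le Q/16.\tag{11}$$

Let $K$ be the union of $K_{-1},\dots,K_{L-1}$. By (8), (10) and (11), the set $(W_1\cap W_2)\setminus K$ is light. By (7) and Markov's inequality, with overall probability at least $1/2$ the construction applies and gives $|K|\lesssim D(1)+1$. Given this, $W_3$ misses $K$ with probability $2^{-|K|}$. In that event the $p$-random set $W_1\cap W_2\cap W_3$ is light. ∎

## 5 Generalization Bounds for Kernel Machines

Fix $\eta>0$. For a solution of (2), split the support vectors into
$$V=\{j:|\alpha_j|>C/2\},\qquad I=\{j:\alpha_j\ne0\}\setminus V.$$
The set $V$ is empty when $C=\infty$. Every training index $j\notin V$ satisfies $\langle w,z_j\rangle+b\in Y_j$. Define
$$\hat\gamma^2=\eta\Big/\sum_{j\in I}|\alpha_j|,\qquad\hat D=D_{\{z_j:j\in I\}}(\hat\gamma),\qquad M=|V|+\hat D+1,\tag{12}$$
with $\hat D=0$ if $I$ is empty.

From now on let $a_j=|\alpha_j|$ for $j\in I$, and $a_j=0$ otherwise. We call $W\subseteq I$ light if for all $u=(v,b)$,
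$$\sum_{j\in W:\,|u_j|\ge\eta}a_j|u_j|\le\tfrac14Q(u),\qquad\text{where }Q(u)=\|v\|^2+\sum_ja_j|u_j|.\tag{13}$$
Put $a=\sum_ja_j$. Dividing $a_j$, $z_j$, $v$, $b$ by $a$, $\hat\gamma$, $\sqrt{a\eta}$, $\eta$ respectively turns (13) into the definition of Section 4. So a $p$-random subset of $I$ is light with probability at least $e^{-c_2(\hat D+1)}$.

Consider any list of $m+r$ examples. Call a set $A$ of $r$ indices *bad* if the machine trained on the other $m$ examples has a solution, and its output satisfies $\operatorname{dist}(f(x_j),Y_j)\ge\eta$ for every $j\in A$. Write $V_A,I_A,M_A$ for the quantities belonging to that solution.

**Proposition 7 (Counting bad sets)** *For every list of $m+r$ examples,*
$$\sum_{A\ \mathrm{bad}}e^{-c_3M_A}\le(2/p)^r.$$

**Proof** Form the vectors $z_j$ for the whole list. A solution trained without $A$ is orthogonal to $\mathbf e_j$ for $j\in A$, so $f(x_j)=\langle w,z_j\rangle+b$ for those $j$.

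Say that a set $W$ of indices *fits* a bad set $A$ if $A\subseteq W$, $W\cap V_A=\emptyset$, and $W\cap I_A$ is light. The sets $A,V_A,I_A$ are disjoint. Hence a $p$-random $W$ fits $A$ with probability at least $p^re^{-c_3M_A}$, for a suitable $c_3$. It suffices to show that no $W$ fits more than $r+1\le2^r$ bad sets.

Suppose $W$ fits $A$ and $A'$, with solutions $(w,b,\alpha)$ and $(w',b',\alpha')$. Extend the coefficients by zero. Put $v=w'-w$ and $u=(v,b'-b)$. By (2),
$$\|v\|^2=\sum_j(\alpha_j'-\alpha_j)u_j.\tag{14}$$

For $j\notin A\cup A'$ we claim that
$$(\alpha_j'-\alpha_j)u_j\le-\max(a_j,a_j')\,|u_j|.\tag{15}$$
The left side is nonpositive because $\partial\Lambda_j$ is monotone. Suppose $a_j>0$, and say $\alpha_j>0$. Then $\langle w,z_j\rangle+b$ is the left endpoint of $Y_j$. If $u_j>0$, then $\alpha_j'\le0$. If $u_j<0$, then $C$ is finite and $\alpha_j'=C\ge2\alpha_j$. Either way the left side of (15) is at most $-a_j|u_j|$. The case $\alpha_j<0$ and the bound with $a_j'$ are symmetric.

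Next let $j\in A'\setminus A$. Then $j\in W$, so $j\notin V_A$. Thus $|\alpha_j|=a_j$ and $\langle w,z_j\rangle+b\in Y_j$. Since $A'$ is bad, $|u_j|\ge\eta$. By (13),
$$N:=\sum_{j\in A'\setminus A}a_j|u_j|\le Q(u)/4.$$
Symmetrically $N':=\sum_{j\in A\setminus A'}a_j'|u_j|\le Q'(u)/4$, where $Q'$ is formed with the $a_j'$.

From (14) and (15),
$$\|v\|^2+\tfrac12\sum_{j\notin A\cup A'}(a_j+a_j')|u_j|\le N+N'.$$
Adding $(N+N')/2$ to both sides gives
$$\tfrac12\big(Q(u)+Q'(u)\big)\le\tfrac32(N+N')\le\tfrac38\big(Q(u)+Q'(u)\big).$$
Hence $Q(u)=0$, and $w=w'$.

So all bad sets fitted by $W$ share one $w$, and each has the form $\{j\in W:\langle w,z_j\rangle+b\notin Y_j\}$ for some $b$. As $b$ varies, the sets of indices falling below their interval form a chain, and so do the sets of indices falling above it. A set of this form with $r$ elements is therefore determined by the size of its lower part. There are at most $r+1$ such sets. ∎

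**Theorem 8 (Empirical bound)** *Fix $k$, $C$, $\lambda$ and $\eta$, and train the kernel machine, with or without offset, on $m$ i.i.d. examples from any distribution. For $0<\delta<1$, with probability at least $1-\delta$, either the training problem is infeasible or*
$$\operatorname{er}_\eta(f)\lesssim\frac{|V|+\hat D+\log(2/\delta)}m.$$

**Proof** All expectations are restricted to the event that a solution exists. Draw $r$ further examples. Given the training sample, they form a bad set with probability $\operatorname{er}_\eta(f)^r$. Exchangeability and Proposition 7 give
$$\mathbf E\big[\operatorname{er}_\eta(f)^re^{-c_3M}\big]\le\binom{m+r}r^{-1}(2/p)^r\le r!\,\Big(\frac2{pm}\Big)^r.$$
Multiply by $(pm/4)^r/r!$ and sum over $r\ge0$. This yields
$$\mathbf E\exp\big(pm\operatorname{er}_\eta(f)/4-c_3M\big)\le2.\tag{16}$$
Markov's inequality finishes the proof. ∎

**Corollary 9 (Hard margin)** *Let $k$ be bounded and $P\in\mathcal P_\gamma(k)$. With probability at least $1-\delta$ the hard margin SV machine satisfies*
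$$\operatorname{er}_1(f)\lesssim\frac{D_k(\gamma)+\log(2/\delta)}m.$$
*Moreover $\mathcal E_m(k,\gamma)\lesssim(D_k(\gamma)+1)/m$.*

**Proof** Here $V=\emptyset$, and (2) gives $\sum_j|\alpha_j|=\|w\|^2\le\gamma^{-2}$. So $\hat\gamma\ge\gamma$ whenever $I$ is nonempty, and $\hat D\le D_k(\gamma)$. The bound on the expectation follows from (16) by Jensen's inequality. ∎

## 6 Tightness for Every Spectrum

We now construct data on which the SV machine follows a decision tree. Each level of the tree contributes of order $1/m$ to the error, although the data lie close to a four dimensional subspace.

A *node of depth $l$*, for $1\le l\le h$, is a binary word of length $l-1$. A *leaf* is a binary word of length $h$. A set $S$ of nodes determines a *path*: start at the empty word, and append 1 if the current node is in $S$ and 0 otherwise.

**Lemma 10 (Trees)** *Let $h\ge1$ and $0<\epsilon\le2^{-10h}$. There are vectors in $\mathbb R^4\oplus\mathbb R^h$, one for each node and each leaf, with the following properties.*

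1. *Their norms are at most $\epsilon^{-5^h-1}$, and their $\mathbb R^h$ components have norm at most $\epsilon$.*
2. *Some $w$ with $\|w\|^2\le3$ satisfies $\langle w,z\rangle\ge1$ for all of them.*
3. *Let $S$ be any set of nodes. Let $w$ have minimal norm subject to $\langle w,z\rangle\ge1$ for the leaves and the nodes in $S$. Then $\langle w,z\rangle<0$ for every node on the path of $S$ that is not in $S$.*

The proof is in the appendix. Say that $k'$ is *dominated by* $k$ if $R_{k'}\le3R_k$ and $d_{k'}(t)\le53(d_k(t)+1)$ for all $t>0$.

**Theorem 11 (Worst case for a given spectrum)** *Let $k$ be bounded, let $d_k(\gamma)\ge8$, and let $m\ge2d_k(\gamma)\log(R_k/\gamma)$. Then*
$$\sup_{k'\text{ dominated by }k}\mathcal E_m(k',\gamma)\asymp\frac{D_k(\gamma)}m.$$
*This order is attained by a kernel $k'$ that depends on $k$ and $\gamma$ but not on $m$, and that satisfies $d_{k'}\ge d_k$.*

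**Proof** Rescale so that $\gamma=1$, and write $d,D,R$ for $d_k,D_k(1),R_k$.

*Upper bound.* Let $k'$ be dominated by $k$. Then $d_{k'}\le106\,d$ on $(0,R)$, $d_{k'}\le53$ on $[R,3R)$, and $d_{k'}=0$ from $3R$ on. At most two of the numbers $\beta^{2^l}$ lie in $[R,3R)$. So $D_{k'}(1)\lesssim D$, and Corollary 9 applies.

*Choice of scale.* Put $\beta_i=2^{2^i}$ and $\Sigma_i=\sum_{l\ge i}d(\beta_l)$. Let $i\ge0$ be least with $\Sigma_i\le d(1/\beta_i)$, and set $\beta=\beta_i$ and $\Sigma=\Sigma_i$.

If $i=0$, then $D\le2d(1/2)\le72\,d(1)$. Otherwise
$$D\le d(1/\beta_{i-1})+\Sigma_{i-1}\le2\Sigma_{i-1}\le2\Sigma+2d(1).$$
In both cases
$$\Sigma\le d(1/\beta),\qquad D\le2\Sigma+72\,d(1).\tag{17}$$

*The kernel.* For $L\ge1$ put $t_L=\beta^{2^{L-1}}$ and $n_L=d(t_L)$. For $1\le j\le n_1$ let $L_j$ be the largest $L$ with $n_L\ge j$. Then $\sum_jL_j=\Sigma$.

For each $j$ with $L=L_j\ge10$, take a tree from Lemma 10 with $h=h_j=\lfloor L/10\rfloor$ and $\epsilon=\beta^{-L}$. Multiply its vectors by $(6\cdot2^Ln_L)^{1/2}$. For $L\ge10$ we have $L+2L(5^h+1)\le2^L$. So each resulting vector $z$, with $\mathbb R^h$ component $z''$, satisfies
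$$\|z\|^2\le6\,d(t_L)t_L^2\le6R^2,\qquad\|z''\|^2\le6\,d(1/\beta)\beta^{-2}.\tag{18}$$

Add two vectors $\pm\sqrt2\,\mathbf e$, where $\mathbf e$ is a unit vector. Place the trees, $\mathbf e$ and the feature space of $k$ in mutually orthogonal subspaces. Let $Z$ be the set of new vectors, and let $k'$ be the inner product on $\Phi(\mathcal X)\cup Z$. Then $R_{k'}\le3R$, and orthogonality gives $d\le d_{k'}\le d+d_Z$.

For $t<1/\beta$, (17) gives $d_Z(t)\le\dim\operatorname{span}Z\le1+\Sigma\le1+d(t)$.

For $t\ge1/\beta$, let $E$ be spanned by $\mathbf e$ and the $\mathbb R^4$ parts of the trees with $t_{L_j}\ge t$. There are at most $d(t)$ such trees. By (18), each $z\in Z$ has $\operatorname{dist}(z,E)^2\le6\,d(s)s^2$ for some $s\le t$. Parts 1 and 3 of Lemma 2 give
$$d_Z(t)\le1+4d(t)+48(d(t)+1).$$
Thus $k'$ is dominated by $k$.

*The distribution.* Label all tree vectors $+1$, and label $\pm\sqrt2\,\mathbf e$ with $\pm1$. These labels have margin 1, since Lemma 10 provides a separator of squared norm at most
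$$\frac12+\sum_{L:\,n_L>0}n_L\cdot\frac3{6\cdot2^Ln_L}\le1.$$

In a tree of depth $h$, give each node mass $1/m$ and each leaf mass $(h+5)/m$. As $t_L<R$, the tree has mass at most $2^h(h+6)/m\le2^{L-1}/m\le(\log R)/m$. There are at most $d(1)$ trees, so their total mass is at most $1/2$. Split the remaining mass equally between $\pm\sqrt2\,\mathbf e$.

Without offset, the training problem splits into one problem per tree and one along $\mathbf e$. If both of $\pm\sqrt2\,\mathbf e$ are sampled, the same solution is optimal with a free offset. Indeed, the coefficients of the tree vectors sum to some $a\le1/2$. Giving $\pm\sqrt2\,\mathbf e$ the total coefficients $\pm(1/2\mp a)/2$ then satisfies (2). The minimizing $w$ is unique, and these two examples force $b=0$.

*The error.* Fix a tree of depth $h$, and let $S$ be its set of sampled nodes. Reveal the numbers of occurrences of the nodes along the path of $S$, one at a time. The nodes already revealed have total mass at most $1/2$. So the next node is absent with conditional probability at least $(1-2/m)^m\ge1/16$.

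Our assumptions give $m\ge24$. The probability that a leaf of this tree or one of $\pm\sqrt2\,\mathbf e$ is absent is therefore at most $2^he^{-h-5}+2(3/4)^m<1/32$. By Lemma 10, the expected number of misclassified nodes in the tree is at least $h/16-h/32$. Summing over the trees,
$$\mathcal E_m(k',1)\ge\frac{\sum_jh_j}{32m}\ge\frac{\Sigma/10-d(1)}{32m}.$$
Distributions on $\mathcal X$ also give $\mathcal E_m(k',1)\gtrsim d(1)/m$, by Proposition 3. Together with (17), these two bounds yield $\mathcal E_m(k',1)\gtrsim D/m$. ∎

**Corollary 12 (Comparison with the best algorithm)** *For every bounded kernel and $m\ge d_k(\gamma)\ge8$,*
$$\mathcal E_m(k,\gamma)\lesssim\mathcal E_m^*(k,\gamma)\,\log\log(R_k/\gamma).$$
*Conversely, for every integer $n\ge8$ and every $R\ge n\gamma$ there is a kernel $k'$ with $R\le R_{k'}\le3R$ such that, for all $m\ge4n\log(R/\gamma)$,*
$$\mathcal E_m^*(k',\gamma)\lesssim\frac nm,\qquad\mathcal E_m(k',\gamma)\gtrsim\frac nm\log\log(R/\gamma).$$

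**Proof** The first claim combines (4), Proposition 3 and Corollary 9.

For the second, let $k$ have the feature vectors $R\mathbf e_j$ for $j\le n$ and $\sqrt n\,\gamma\,\mathbf e_j$ for $j>n$. Lemma 2 gives $d_k(\gamma)\le2n$. Uniform measures give $d_k(t)\ge n$ for $t<\sqrt{R\gamma}$, and $d_k(\gamma/\beta)\ge n\beta^2-1$. For every $\beta\ge2$, the bracket in (1) is therefore at least
$$n\beta^2-1+n\big(\log\log(R/\gamma)-1-\log\log\beta\big)\ge n\log\log(R/\gamma).$$
Take $k'$ from Theorem 11 and apply Proposition 3 to it. ∎

## 7 Errors for Given Decay Rates

The extra factor in Corollary 12 can only occur for irregular spectra.

**Proposition 13 (Regular spectra)** *Suppose $K^{-1}\phi\le d_k\le K\phi$ on $(0,R_k)$, where $K\ge1$ and $x\mapsto\log\phi(2^x)$ is concave and nonincreasing. Then $D_k(\gamma)\lesssim K^2d_k(\gamma)$ for $\gamma<R_k$. In particular, $\mathcal E_m(k,\gamma)\lesssim K^2\mathcal E_m^*(k,\gamma)$ when $m\ge d_k(\gamma)\ge8$.*

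**Proof** If $\phi\le2\phi(\gamma)$ everywhere, take $\beta$ large in (1). Otherwise choose $\beta'>1$ with $\phi(\gamma/\beta')=2\phi(\gamma)$. Concavity gives $\phi(\gamma\beta'^s)\le2^{-s}\phi(\gamma)$ whenever $s>0$ and $\gamma\beta'^s<R_k$.

Take $\beta=\max(2,\beta')$. The sum in (1) is at most $K^2d_k(\gamma)$. The first term is at most $2K^2d_k(\gamma)+32(d_k(\gamma)+1)$, by Lemma 2. ∎

**Example 14 (The kernels of [20])** Suppose $k(x,x')=\sum_j\lambda_j\psi_j(x)\psi_j(x')$ everywhere, where the $\lambda_j$ are nonincreasing, the $\psi_j$ are orthonormal for a probability measure, and $|\psi_j|\le C_k$. The last condition is an extra assumption, since it does not follow from Mercer's theorem [21]. Then
$$\#\{j:\lambda_j>t^2\}\le d_k(t)\le\min_n\Big(n+C_k^2t^{-2}\sum_{j>n}\lambda_j\Big).$$
The left inequality holds because empirical versions of $T_\mu$ converge in norm. The right one is Lemma 2.

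If $\lambda_j$ has order $j^{-1-a}$ with $a>0$, then $d_k(t)$ has order $t^{-2/(1+a)}$. If $\log(1/\lambda_j)$ has order $j^a$, then $d_k(t)$ has order $\log^{1/a}(1/t)$. Proposition 13 applies in both cases. For small $\gamma$ and $m\ge d_k(\gamma)$, the worst-case error of the SV machine has order $\gamma^{-2/(1+a)}/m$ and $\log^{1/a}(1/\gamma)/m$ respectively, with constants depending on the kernel.

The proposition also covers intermediate counting functions, such as $\exp(\ln^a(eR_k/t))$ with $0<a<1$.

## 8 Conclusions

In the ranges of Proposition 3 and Theorem 11, learning with a margin costs $d(\gamma)/m$. Learning by maximizing the margin costs $D(\gamma)/m$ in the worst case compatible with the spectrum. The two agree up to constants for regular spectra, and their ratio is always $O(\log\log(R/\gamma))$.

### 8.1 Using the Bound

**Train the machine.** Fix the kernel and the parameters in advance, or take a union bound over a list of candidates.

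**Read off the coefficients.** They determine $V$, $I$ and $\hat\gamma$ through (12). For the hard margin classifier, $\hat\gamma$ is the observed margin.

**Bound the eigenvalue counts.** Apply Lemma 2(1) to the support vectors in $I$. The subspaces may be chosen after seeing the data, for instance by a pivoted Cholesky factorization.

**Apply Theorem 8.** The parameter $\beta$ in (1) may also be chosen after seeing the data.

### 8.2 Future Work

Theorem 11 concerns the worst kernel with a given counting function. For an individual irregular kernel, our results only place the error between the orders $d(\gamma)/m$ and $D(\gamma)/m$. We have not proved tightness for $m<2d(\gamma)\log(R/\gamma)$, nor for soft margins or regression. Numerical model selection would require much smaller constants than our proof provides.

## A Proof of Lemma 10

Put $\delta_l=\epsilon^{5^l}$ for $l\ge0$, and $a_l=\delta_{l-1}\delta_l=\delta_{l-1}^6$ for $l\ge1$. We use repeatedly that $4^h\epsilon\le2^{-8}$ and $\sum_{i>l}\delta_i\le\frac32\delta_l^5$. For a word $\omega$, let $\omega^{(l)}$ be its prefix of length $l-1$.

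**Points in the plane.** For a node $\nu$ of depth $l$, and for any node or leaf $\omega$, define
$$\sigma_\nu=\sum_{i<l}(2\nu_i-1)4^{-i},\qquad p_\omega=\sum_i\omega_i\delta_i\,(1,\sigma_{\omega^{(i)}})\in\mathbb R^2,$$
$$\varphi_\nu(x,y)=y-(\sigma_\nu-4^{-l})x,\qquad\psi_\nu(p)=\frac{2\cdot4^l}{\delta_l}\,\varphi_\nu(p-p_\nu)-2.$$
All slopes occurring here lie in $[-1/3,1/3]$, so $|\varphi_\nu(1,\sigma_{\nu'})|\le2/3$ for all nodes $\nu,\nu'$. If two words $\omega,\omega'$ first differ at position $i$, it follows that
$$\|p_\omega-p_{\omega'}\|\le2\delta_i,\qquad|\varphi_\nu(p_\omega-p_{\omega'})|\le\tfrac23\delta_i+2\delta_i^5\le\delta_i.\tag{19}$$

Let $\omega$ be a leaf and $\nu$ a node of depth $l$. If $\omega^{(l)}=\nu$, then $\varphi_\nu(1,\sigma_\nu)=4^{-l}$ gives
$$|\psi_\nu(p_\omega)-(2\omega_l-2)|\le2\cdot4^l\delta_l^4\le\delta_l^3.\tag{20}$$

Otherwise $\omega$ and $\nu$ first differ at some position $i<l$. Then $\omega_i-\nu_i=1-2\nu_i$, and
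$$(\omega_i-\nu_i)\,\varphi_\nu(1,\sigma_{\nu^{(i)}})\ge4^{-i}-\sum_{i'>i}4^{-i'}=\tfrac23\,4^{-i}.$$
The later positions change $\varphi_\nu(p_\omega-p_\nu)$ by at most $2\delta_i^5$, so this quantity is at least $\frac12\,4^{-i}\delta_i$. Together with (19),
$$2\le\psi_\nu(p_\omega)\le2\cdot4^l\delta_i/\delta_l-2.\tag{21}$$

**The vectors.** For a leaf $\omega$ define $\xi_\omega\in\mathbb R^h$ by
$$\xi_{\omega,l}=-\omega_l\,\psi_{\omega^{(l)}}(p_\omega)/\epsilon.$$
By (20), $|\xi_{\omega,l}|\le\delta_l^2$. Put $w_\omega=(\rho_\omega,1,p_\omega,\xi_\omega)$, where $\rho_\omega>0$ is chosen so that
$$\|w_\omega\|^2=2+\sum_l\omega_la_l.$$
Since $\|(p_\omega,\xi_\omega)\|\le3\delta_1$, this choice is possible and $\rho_\omega\ge1/2$.

For a node $\nu$ of depth $l$, define $z_\nu$ by the identity
$$\langle z_\nu,(\rho,1,p,\xi)\rangle=1+\psi_\nu(p)+\epsilon\xi_l.$$
For a leaf $\omega$ define
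$$z_\omega=\tfrac12\Big(w_\omega-\sum_l\omega_la_lz_{\omega^{(l)}}\Big).\tag{22}$$

We have $\|z_\nu\|\le4^{l+1}/\delta_l\le1/(\epsilon\delta_h)$, and consequently $\|z_\omega\|\le2$. The $\mathbb R^h$ component of $z_\nu$ has norm $\epsilon$. That of $z_\omega$ has norm at most $\frac12(\|\xi_\omega\|+\epsilon\sum_la_l)\le\epsilon$. This proves part 1.

**Node constraints.** Put $s_\nu(\omega)=\langle z_\nu,w_\omega\rangle-1$. By (20) and (21),
$$\begin{aligned}s_\nu(\omega)&=0&&\text{if }\omega^{(l)}=\nu\text{ and }\omega_l=1,\\ s_\nu(\omega)&\le-3/2&&\text{if }\omega^{(l)}=\nu\text{ and }\omega_l=0,\\ 0\le s_\nu(\omega)&\le2\cdot4^l\delta_i/\delta_l&&\text{if $\omega$ and $\nu$ first differ at }i<l.\end{aligned}\tag{23}$$

**Leaf constraints.** From (22) and (23), $\langle z_\omega,w_\omega\rangle=1$. Let $\omega'$ be another leaf, first differing from $\omega$ at position $l$. Then
$$2\big(\langle z_\omega,w_{\omega'}\rangle-1\big)=\sum_ia_i\Big[\frac{\omega_i'-\omega_i}2-\omega_i\,s_{\omega^{(i)}}(\omega')\Big]-\frac12\|w_\omega-w_{\omega'}\|^2.\tag{24}$$
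By (23), the terms with $i<l$ vanish and the term $i=l$ is at least $a_l/2$. The terms with $i>l$ have total absolute value at most
$$3\cdot4^h\delta_l\sum_{i>l}\delta_{i-1}\le6\cdot4^h\delta_l^2\le a_l/8.$$

It remains to bound $\|w_\omega-w_{\omega'}\|$. For $i<l$, (19) gives $|\xi_{\omega,i}-\xi_{\omega',i}|\le2\cdot4^i\delta_l/(\epsilon\delta_i)$. Such indices exist only if $l\ge2$, in which case $\delta_{l-1}\le\epsilon^5$. These differences then sum to at most $4^{h+1}\delta_{l-1}^4/\epsilon\le\epsilon\delta_{l-1}^3$. The differences with $i\ge l$ sum to at most $\delta_l$. Hence
$$\|(p_\omega,\xi_\omega)-(p_{\omega'},\xi_{\omega'})\|\le3\delta_l+\epsilon\delta_{l-1}^3\le2\epsilon\sqrt{a_l}.$$
It follows that
$$|\rho_\omega-\rho_{\omega'}|\le|\rho_\omega^2-\rho_{\omega'}^2|\le2a_l+2\epsilon\sqrt{a_l}\le4\epsilon\sqrt{a_l}.$$
So $\|w_\omega-w_{\omega'}\|^2\le a_l/4$, and (24) is positive. Thus every $w_{\omega'}$ satisfies every leaf constraint.

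**Conclusion.** By (23), $w_{11\cdots1}$ also satisfies every node constraint. Its squared norm is at most 3, which proves part 2.

For part 3, let $\omega$ be the leaf at the end of the path of $S$. The only constraints violated by $w_\omega$ belong to the nodes $\omega^{(l)}$ with $\omega_l=0$, and these nodes are not in $S$. So $w_\omega$ is feasible. By (22),
$$w_\omega=2z_\omega+\sum_l\omega_la_lz_{\omega^{(l)}}$$
is a nonnegative combination of vectors whose constraints are imposed and hold with equality. Hence $w_\omega$ is the solution of minimal norm. By (23), it takes a value at most $-1/2$ at each node of the path outside $S$. ∎

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36, 2008.

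[3] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

[4] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[5] M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

[6] F. Dai and E. Kosov. Empirical approximation of $L_p$ norms for $p\in(0,2)$. arXiv:2611.05930, 2026.

[7] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

[8] Y. Guo, P. L. Bartlett, J. Shawe-Taylor, and R. C. Williamson. Covering numbers for support vector machines. *IEEE Transactions on Information Theory*, 48, 2002.

[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

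[10] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[11] S. Mendelson. On the performance of kernel classes. *Journal of Machine Learning Research*, 4, 2003.

[12] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 32, 2004.

[13] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 25, 1970.

[14] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[15] S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14, 2013.

[16] B. Schölkopf, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Kernel-dependent support vector error bounds. In *ICANN*, 1999.

[17] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190, 2012.

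[18] Z. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3, 1987.

[19] V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition* (in Russian). Nauka, Moscow, 1974.

[20] R. C. Williamson, A. J. Smola, and B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. NeuroCOLT2 Technical Report NC2-TR-1998-019, 1998.

[21] D.-X. Zhou. The covering number in learning theory. *Journal of Complexity*, 18, 2002.
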